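# A Unitarity Transition for Unitary-Embedded Tensor-Network Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The periodic tensor networks used in the theory of tensor-network machine learning are assembled from local unitaries. Their bonds close into loops, however, so the operator they define need not be unitary. We ask how far from unitary it is, and show that its mean squared deviation from unitarity exactly counts the self-sustaining clusters of a directed percolation model. In one dimension the operator is exponentially close to a unitary. On the square lattice it keeps a positive mean distance from the unitary group, for all bond and physical dimensions $D,d\ge2$. A unitary learner then has a positive average risk however large its training set is. Subdividing the bonds drives a transition between the two behaviors, governed by the directed percolation threshold. We further prove that, at fixed $D$, all moments of the two-dimensional operator up to degree $c\sqrt D$ converge exactly to those of a Ginibre matrix. The unavoidable risk is $1-64/(9\pi^2)+O(1/D)$.

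---

A convenient way to randomize a tensor network (TN) is to embed each local tensor in a Haar-random unitary. With periodic boundaries this gives the unitary-embedded matrix product states and projected entangled-pair states (PEPS), whose norms concentrate exponentially around one [1,2]. Wu, Ye, Deng and Yu used these ensembles to formulate no-free-lunch theorems for TN learning models [3]. They also took the unitary-embedded matrix product operator $M$ as a learning target. They point out that $M^\dagger M$ need not be the identity, and then, relying on the concentration of $\langle x|M^\dagger M|x\rangle$, calculate with formulas for unitaries. But a Ginibre matrix, which is far from unitary, has the same concentration property. This leaves a basic question: *is the operator of a unitary-embedded network close to a unitary?*

The closest work on this question is that of Xie, Ono and Po. They show that acyclic networks of unitaries are unitary and observe that directed loops generally destroy exact unitarity, fermionic Gaussian networks being an exception up to normalization [4]. To our knowledge, the size of the violation in a large random network has not been determined. Marchenko–Pastur laws are known for random TNs on a fixed graph whose bond dimension tends to infinity [5,6]. That limit does not answer our question: we will see that a long ring of fixed bond dimension is nearly unitary. The Markov dynamics of Pauli strings in random circuits is well known [7]. Weinstein, Kelly, Marino and Altman used it to identify a directed percolation transition in the scrambling of a circuit coupled to ancillas [8]. We use the same local dynamics, but their circuits have no loops and are unitary in both phases.

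Two obstacles arise in two dimensions (2D). First, a large fourth moment does not show that $M$ is far from unitary, because a vanishing fraction of large singular values could account for it. Second, higher moments are partition functions with signed weights and many competing ground states that are not all related by symmetry. The polyomino expansion of Refs. [2,3] treats only two replicas around one ground state. We overcome the first obstacle by a local surgery on the network. For the second, we prove an exact identity on rectangles which forces all ground states to have the same free energy.

***Tensor network operators.***— Take a finite directed graph without self-loops in which each site $v$ has $r_v\geq1$ incoming and $r_v$ outgoing bonds of dimension $D\ge2$. Each site also has a physical input and output of dimension $d\ge2$. Place independent Haar unitaries $U_v$ of size $q_v=D^{r_v}d$ on the sites, and contract all bonds. The result is an operator $M$ on the physical space, whose dimension we call $N$. On a ring, $M$ is the matrix product operator of Ref. [3]. On the torus, $M|0\cdots0\rangle$ is its PEPS.

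Write $\tau=\mathrm{tr}/N$ and $\|A\|_p=\tau(|A|^p)^{1/p}$. The risk of a unitary hypothesis $P$ is the squared trace distance between normalized outputs, averaged over Haar-random inputs:

$$R_M(P)=\int dx\left[1-\frac{|\langle x|P^\dagger M|x\rangle|^2}{\langle x|M^\dagger M|x\rangle}\right],\qquad R_*(M)=\inf_{P\ \mathrm{unitary}}R_M(P).\tag{1}$$

The *irreducible risk* $R_*$ bounds the risk of every unitary learner from below, for every training set.

We associate a percolation model with the network. Each site independently draws a uniformly random non-identity Pauli string $\xi_v$ on its outgoing bonds and physical leg. A bond is *open* if the Pauli operator drawn for it is not the identity. A set $S$ of sites is *self-sustaining* if it equals the set of heads of the open bonds whose tails lie in $S$. Let $\Phi$ be the number of such sets, including the empty one. On every graph,

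$$\mathbb E\,\|MM^\dagger-1\|_2^2=\mathbb E\,\Phi-1 .\tag{2}$$

A site with a single outgoing bond opens it with probability

$$\lambda=\frac{d^2(D^2-1)}{D^2d^2-1}<1 .$$

***The 1D case.***— On a ring, Eq. (2) can be evaluated exactly.

**Theorem 1.** *For the ring of $n\ge2$ sites,*

$$\mathbb E\,R_*(M)\le \mathbb E\,\|MM^\dagger-1\|_2^2=\lambda^n .$$

*Proof.* A nonempty self-sustaining set must be the whole ring, and this occurs exactly when all $n$ bonds are open. Eq. (2) and the inequality are Lemmas 1 and 2 of the Supplemental Materials. ∎

Thus the 1D operator is unitary up to an exponentially small error in the normalized Hilbert–Schmidt norm. The relevant length scale is $1/(1-\lambda)$, which is of order $D^2$.

***The 2D case.***— Consider the $L\times L$ torus with all edges directed along the positive axes. We allow each edge to be subdivided by $m\ge0$ extra sites, so that $m=0$ is the PEPS geometry. Define

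$$p_-=(1-D^{-2})\lambda^m,\qquad p_+=\lambda^{m+1},$$

and let $p_c$ be the threshold of directed bond percolation on the square lattice.

**Theorem 2.** *Fix $D,d\ge2$ and $m\ge0$, and let $L\to\infty$. There is $c>0$ such that:*

*(i) If $p_+<p_c$, then $\mathbb E R_*(M)\le\mathbb E\|MM^\dagger-1\|_2^2=O(e^{-cL})$.*

*(ii) If $p_->p_c$, then $\mathbb E\|MM^\dagger-1\|_2^2=1+O(e^{-cL})$ and $\liminf_L\mathbb E R_*(M)>0$.*

*For $m=0$, case (ii) holds for all $D,d\ge2$. For given $D$ and $d$, at most one integer $m$ belongs to neither case.*

*Outline of the proof* (given in full in Sec. SII). Below the threshold, open cycles are exponentially unlikely. Above it, all open cycles lie in one strongly connected component, so $\Phi=2$ outside an event whose contribution is negligible. To bound the risk, suppose that $M$ were nearly unitary. It would remain so after any replacement of finitely many gates. We choose a replacement that produces an operator $H$ with $\|H\|_1\approx1$, while percolation gives $\mathbb E\|H\|_2^2\le 1-c$. This contradicts $\|H\|_1\le\|H\|_2$.

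The next theorem describes the non-unitary phase. For a word $w$ in $M$ and $M^\dagger$, let $\kappa(w)$ count the non-crossing pairings of its letters that match each $M$ with an $M^\dagger$. This is the large-size limit of $\tau(w)$ for a Ginibre matrix. For $w=(M^\dagger M)^j$ it is the $j$-th Catalan number.

**Theorem 3.** *Let $m=0$ and $d\ge2$. There are absolute constants $C_0,C,c>0$ such that every word $w$ of length $k$ with $D\ge C_0k^2$ satisfies*

$$\mathbb E\,|\tau(w)-\kappa(w)|^2\le C_k\,e^{-cL},\tag{3}$$

*where $C_k$ depends only on $k$. Moreover,*

$$\limsup_{L\to\infty}\ \mathbb E\left|R_*(M)-\Big(1-\frac{64}{9\pi^2}\Big)\right|\le\frac CD .\tag{4}$$

*If $D\to\infty$ together with $L$, however slowly, the singular value distribution of $M$ converges in probability to the quarter-circle law.*

*Outline of the proof* (given in full in Sec. SIII). The moments are partition functions of a spin model whose ground states are the non-crossing pairings. A rectangle contains no directed loop, so unitarity determines its partition function for each of these boundary conditions. Inserted into a contour expansion, this identity shows that each ground state contributes $1+O(e^{-cL})$ on the torus. Gauss quadrature turns the moments into Eq. (4).

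The limits in Eq. (3) have no corrections in $1/D$. The constant $64/(9\pi^2)$ is the squared mean of the quarter-circle law. It also appears in Lloyd's analysis of post-selection onto a single, structureless random state [9].

***Numerical values.***— The theorems give explicit predictions for small dimensions. For $D=d=2$ we have $\lambda=4/5$, so a ring of 50 qubits has average irreducible risk below $1.5\times10^{-5}$. The square lattice has $p_-=3/4$ and is non-unitary. One extra qubit per edge gives $p_+=0.64$, just below the series estimate $p_c\approx0.6447$ [10]. For $D=3$ and $d=2$, the same estimate places the transition between $m=3$ and $m=4$. The large-$D$ risk in Eq. (4) is about $0.28$.

***Discussion.***— No-free-lunch bounds attribute risk to missing data, and vanish for a complete training set. Theorems 2 and 3 exhibit a risk that no data can remove. They concern a TN target learned by a unitary circuit, so they do not conflict with bounds for unitary targets, and they do not constrain learners that post-select.

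Our constant $C_0$ is not optimized, and at fixed $D$ we control only the moments of degree $O(\sqrt D)$. We have not proved the full quarter-circle law at fixed $D$. Whether it holds throughout the supercritical phase, and what happens at criticality, remain open.

In summary, the loops of these networks spoil unitarity when Pauli operators can percolate around them. This is exponentially unlikely on a long ring, and it happens on the square lattice for all $D,d\ge2$.

---

# Supplemental Materials

## SI. Unitarity of general tensor-network operators

### A. The percolation formula

The Pauli operators of a leg are $\mathsf X^a\mathsf Z^b$, where $\mathsf X$ and $\mathsf Z$ are its shift and clock matrices. A string is a tensor product of Pauli operators. All paths and cycles below are directed.

**Lemma 1.** *For every network, $\mathbb E\|M\|_2^2=1$ and $\mathbb E\|MM^\dagger\|_2^2=\mathbb E\Phi$, so Eq. (2) holds. Also,*

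$$\mathrm{Var}\,\|M\|_2^2\le\mathbb E\sum_{S\ne\emptyset}d^{-2|S|},$$

*where $S$ runs over the self-sustaining sets.*

*Proof.* In $MM^\dagger$ every bond carries a $D\times D$ matrix. Expanding these matrices in Pauli operators gives

$$MM^\dagger=\sum_A\bigotimes_vO_v(A),\qquad O_v(A)=\sum_Q c_v(A_v^{\rm out}\otimes Q,\;A_v^{\rm in}\otimes1)\,Q .\tag{S1}$$

Here $A$ runs over the labelings of the bonds by Pauli operators, $Q$ runs over the physical Pauli operators, and $c_v(B,B')=q_v^{-1}\mathrm{tr}(B^\dagger U_vB'U_v^\dagger)$.

We have $c_v(1,1)=1$, and $c_v$ vanishes when exactly one argument is $1$. The other coefficients are matrix elements of the irreducible representation of $U(q_v)$ on traceless matrices. By Schur orthogonality they have mean zero, are mutually orthogonal, and have mean square $1/(q_v^2-1)$.

Hence $\mathbb E\,MM^\dagger=1$, and different labelings in Eq. (S1) are orthogonal on average. Furthermore, $\mathbb E\|O_v(A)\|_2^2$ is the probability, over $\xi_v$, that $A$ obeys the following rule at $v$.

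> **Rule.** If all incoming labels are $1$, so are all outgoing labels. Otherwise $v$ is *active*, and its outgoing labels are those of $\xi_v$.

So $\mathbb E\|MM^\dagger\|_2^2$ is the expected number of labelings that obey the rule everywhere. Taking the set of active sites maps these labelings bijectively onto the self-sustaining sets.

For the variance, take the trace in Eq. (S1), which keeps only $Q=1$. This multiplies the weight of each active site by $d^{-2}$ or by zero. ∎

A self-sustaining set is closed under following open bonds. Tracing open bonds backwards within it must lead to a cycle. It therefore consists of the sites reachable from the open cycles it contains.

On the torus, call the unsubdivided sites *vertices*. Every cycle has at least $L$ vertices and meets each *slice* $\{x+y\equiv\text{const} \bmod L\}$. A slice has $L$ vertices. Thus

$$\Phi\le2^L,\qquad \mathrm{Var}\,\|M\|_2^2\le2^{-L}.\tag{S2}$$

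### B. The risk function

**Lemma 2.** *For every network, $R_*(M)\le\||M|-1\|_2^2\le\|MM^\dagger-1\|_2^2$. On the torus, uniformly in $D,d,m$,*

$$\mathbb E\,\big|R_*(M)-1+\|M\|_1^2\big|=O(2^{-L/2}).$$

*Proof.* Write $M=W|M|$ with $W$ unitary. For $P=W$, the integrand of Eq. (1) is the squared distance from $Wx$ to the line through $Mx$. It is at most $\|(M-W)x\|^2$, which integrates to $\||M|-1\|_2^2$. The second inequality follows from $|s-1|\le|s^2-1|$ for $s\ge0$.

For any operator $Y$,

$$\int dx\,|\langle x|Y|x\rangle|^2=|\tau(Y)|^2+\frac{\|Y\|_2^2-|\tau(Y)|^2}{N+1}.\tag{S3}$$

The fraction in Eq. (1) lies in $[0,1]$. Dropping its denominator therefore changes it by at most $|\langle x|M^\dagger M-1|x\rangle|$, whatever $P$ is. By Lemma 1 and Eqs. (S2) and (S3), this error has mean square at most $2^{-L}+2^L/N$, and $N\ge2^{L^2}$. Now apply Eq. (S3) to $Y=P^\dagger M$ and use $\max_P|\tau(P^\dagger M)|=\|M\|_1$. ∎

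## SII. The unitarity transition for 2D tensor-network operators

Constants in this section may depend on $D,d,m$.

### A. Directed percolation and the unitary phase

Call a lattice edge open if all of its $m+1$ bonds are open. Condition on the state of one bond leaving a vertex. The other bond is then open with probability $1-D^{-2}$ if the first is open, and with probability $\lambda$ if it is closed. The set $\omega$ of open edges can therefore be coupled so that $\omega_-\subseteq\omega\subseteq\omega_+$, where $\omega_\pm$ is independent percolation with parameter $p_\pm$.

Use the coordinates $s=x-y$ and $t=x+y$. Let $r_t$ be the largest $s$ reached at time $t$ by an open path from the half-line $\{s\le0,\ t=0\}$. We quote the following facts about independent directed bond percolation in the plane.

1. If $p<p_c$, the origin starts an open path of length $t$ with probability at most $e^{-ct}$ [11].
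2. If $p>p_c$, the origin starts an infinite open path with probability $\theta>0$. There is also $\alpha>0$ such that, for each $\delta>0$, $\Pr(|r_t-\alpha t|>\delta t)$ decays exponentially in $t$ [11].
3. $p_c\le2/3$ [12].

For $m=0$ we have $p_-\ge3/4>p_c$. Next, $1-\lambda>3/(4D^2)$ implies $\lambda^2<1-D^{-2}$, that is, $p_+(m+1)<p_-(m)$. These two observations give the last two assertions of Theorem 2.

*Proof of Theorem 2(i).* Let $\nu$ be the number of strongly connected components of $\omega$ that contain a cycle. Then $\Phi\le2^\nu$. By fact 1, $\omega_+$ contains a cycle with probability $\beta\le L^2e^{-c(L-1)}$. The van den Berg–Kesten inequality [13] bounds the probability of $j$ edge-disjoint cycles by $\beta^j$. Hence, for large $L$,

$$\mathbb E\Phi-1\le\sum_{j\ge1}2^{j-1}\Pr(\nu\ge j)\le\frac{\beta}{1-2\beta}.$$

Lemmas 1 and 2 finish the proof. ∎

### B. Counting self-sustaining sets above the threshold

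From now on $p_->p_c$. Put $T_1=2\lfloor L/20\rfloor$.

**Lemma 3.** *There is an event $\mathcal G$ with $\mathbb E[\Phi\,1_{\mathcal G^c}]=O(e^{-cL})$ on which the following holds. There is a strongly connected component $\mathcal C$ of $\omega$ that contains a cycle and meets every open path of length $T_1$. In particular, $\mathcal C$ contains all cycles, and $\Phi=2$ on $\mathcal G$. The same is true after a fixed finite set of edges is deleted.*

*Proof. Step 1: crossings.* Let $T\le L/10$ be large and even. Call a vertex $z=(s_0,t_0)$ *good* if $\omega_-$ contains paths $\gamma_z^\pm$, defined for $|t-t_0|\le T$, with

$$|\gamma_z^\pm(t)-s_0\mp\alpha(t-t_0)|\le\alpha T/100 .$$

We claim that this fails with probability $O(e^{-cT})$. The event involves a region that embeds in the plane, so we may work there. Translate the start of the tube to the origin, up to a bounded shift, and put $\delta=\alpha/300$. Outside an event of probability $O(e^{-cT})$, fact 2 gives:

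- $|r_{2T}-2\alpha T|\le\delta T$;
- no open path of duration $u\le2T$ starting in $[-5T,5T]\times[0,2T]$ advances by more than $\alpha u+\delta T$.

For the second statement, note that such a path has $u\ge\delta T$ and speed above $\alpha+\delta/2$, and take a union bound. Apply this statement to the initial and final parts of a path that realizes $r_{2T}$. Its position satisfies $\alpha t-2\delta T\le s(t)\le\alpha t+\delta T$. Reflection gives the other slope, which proves the claim.

*Step 2: fences.* The separation of two paths is even and changes by at most two per step. Two paths that exchange their order must therefore meet. In particular, $\gamma_z^+$ and $\gamma_z^-$ meet at a vertex $c(z)$, within time $T/100$ of $t_0$.

Suppose that $z$ and $z'$ are good, where $z'-z$ is $(0,T)$ or $(\pm1,T-1)$. Then $\gamma_z^\pm$ meets $\gamma_{z'}^\mp$ within time $T/100+O(1)$ of $t_0+T/2$. This yields two open paths from $c(z)$ to $c(z')$, which we call a *fence*. They pass on opposite sides of the segment

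$$I_z=\{(s,t_0+T/2):|s-s_0|\le\alpha T/4\}.$$

Since the two sides rejoin at $c(z')$, every path of length $T$ that starts on $I_z$ meets the fence.

*Step 3: the event $\mathcal G$.* Let $\mathcal G$ be the event that all vertices are good at scale $T=T_1$. Then $\Pr(\mathcal G^c)=O(e^{-cL})$. The three displacements in Step 2 generate the translation group of the torus, because their differences include $(\pm1,1)$. This group is finite, so they also generate it as a semigroup. On $\mathcal G$, all vertices $c(z)$ and all fences therefore lie in one strongly connected component $\mathcal C$. Every vertex lies on some $I_z$, so $\mathcal C$ meets every path of length $T_1$.

*Step 4: the complement of $\mathcal G$.* Now use $T=2\lceil\sqrt L\rceil$. Choose $\lfloor L/4T\rfloor$ slices spaced $4T$ apart. Cover each by $O(L/T)$ segments $I_z$ with centers at least $\alpha T/8$ apart. Call $I_z$ *bad* unless both $z$ and $z+(0,T)$ are good.

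A self-sustaining set $S$ is determined by the cycles it contains, and every cycle meets any given slice. A cycle through a segment that is not bad meets the corresponding fence. The set $S$ intersects each side of a fence in a terminal part, for which there are at most $2T$ choices. So if some slice has only $B$ bad segments, then

$$\Phi\le(2T)^{O(L/T)}\,2^{TB}.$$

For $B\le L^{1/4}$ this is $e^{O(L^{3/4})}$.

If every slice has $B>L^{1/4}$, then at least $cL^{3/4}$ of the $O(L)$ segments are bad. The region that determines whether a segment is bad overlaps boundedly many other such regions. Hence some $j=\lceil c'L^{3/4}\rceil$ segments with disjoint regions are all bad. This has probability at most $(CLe^{-cT})^j\le e^{-c''L^{5/4}}$. With Eq. (S2),

$$\mathbb E[\Phi\,1_{\mathcal G^c}]\le e^{O(L^{3/4})}\Pr(\mathcal G^c)+2^Le^{-c''L^{5/4}},$$

which is exponentially small.

Finally, every exceptional event above is defined by $\omega_-$ alone. Deleting $j$ given edges amounts to conditioning $\omega_-$ on their being closed. This multiplies probabilities by at most $(1-p_-)^{-j}$. ∎

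Lemmas 1 and 3 prove the first statement of Theorem 2(ii).

### C. Lower bound on the risk

We probe $M$ by varying an inserted gate, in the spirit of the theory of unitarity-preserving processes [14]. Put $\varepsilon=\mathbb E\|MM^\dagger-1\|_1$.

Fix an integer $\ell$. The *gadget* consists of the vertices $v_i$ at $(x,y)=(i,0)$, $1\le i\le\ell$, and the extra sites between them. We replace its gates by gates that act trivially on the physical legs:

- Each extra site gets the identity.
- Each $v_i$ passes its horizontal and vertical bonds straight through and applies $|a,b\rangle\mapsto\zeta^{ab}|a,b\rangle$ to them, where $\zeta=e^{2\pi i/D}$.
- At $v_1$ we first apply a matrix $g$ to the incoming horizontal bond, which we call the *marked* bond.

The resulting operator $M(g)$ is linear in $g$. Write $\mathsf X=\sum_j\zeta^j\Pi_j$ for the spectral decomposition of the shift, and define

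$$M_j=M(\Pi_j),\qquad H=\sum_j\zeta^jM_jM_j^\dagger .$$

**Lemma 4.** *There is a constant $K$, independent of $L$, such that $\mathbb E\|H\|_1\ge1-2\sqrt{K\varepsilon}-D^2K\varepsilon$.*

*Proof.* Fix the gates outside the gadget, and let $F(u)$ be $MM^\dagger-1$ as a function of the gadget gates $u$. Its entries lie in a finite-dimensional space of continuous functions that does not depend on $L$. If $\phi_i$ is a Haar-orthonormal basis of this space, then

$$F(u)=\int du'\sum_i\phi_i(u)\overline{\phi_i(u')}\,F(u').$$

Let $K$ bound the kernel. For every unitary $g$ we obtain

$$\mathbb E\|M(g)M(g)^\dagger-1\|_1\le K\varepsilon.\tag{S4}$$

Take $g=\sum_je^{i\varphi_j}\Pi_j$ and extract Fourier coefficients in the phases. This gives $\mathbb E\|M_iM_j^\dagger\|_1\le K\varepsilon$ for $i\ne j$. Therefore

$$\mathbb E\|H-M(\mathsf X)M(1)^\dagger\|_1\le(D^2-D)K\varepsilon .$$

Since $(s-1)^2\le|s^2-1|$ for $s\ge0$, Eq. (S4) also shows that $M(\mathsf X)$ and $M(1)$ have mean squared $\|\cdot\|_2$-distance at most $K\varepsilon$ from their polar unitaries. By Cauchy–Schwarz, $M(\mathsf X)M(1)^\dagger$ then has mean $\|\cdot\|_1$-distance at most $2\sqrt{K\varepsilon}+K\varepsilon$ from a unitary. A unitary has norm one. ∎

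**Lemma 5.** *Let $\theta_0=\theta p_-/2$, where $\theta$ is the survival probability at $p_-$. For a sufficiently large fixed $\ell$, we have $\limsup_L\mathbb E\|H\|_2^2\le1-\theta_0/2$.*

*Proof.* Expand $H$ as in Eq. (S1). The label $A$ of the marked bond is mapped to $\sum_j\zeta^j\Pi_jA\Pi_j$. This equals $\mathsf XA$ if $A$ is a power of $\mathsf X$, and zero otherwise. The rest of the gadget maps strings to strings, up to phases. The gadget thus requires the marked label to be a power of $\mathsf X$, and its outgoing labels are then a function of its incoming labels. The identity string is mapped to $\mathsf X\otimes\mathsf Z^{\otimes\ell}$, with one $\mathsf Z$ on each vertical output.

Every bond not internal to the gadget touches a Haar-random site. As in Lemma 1, $\mathbb E\|H\|_2^2$ is therefore the expected number of labelings that obey the gadget constraint and, at all other sites, the rule.

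Apply Lemma 3 with the edges incident to the $v_i$ deleted, and let $\Phi$ refer to this graph. Given the outgoing labels of the gadget, the active set is the union of a self-sustaining set and the sites reached from the nontrivial outputs. So there are at most $D^{2\ell+2}\Phi$ labelings, and $\mathcal G^c$ contributes $o(1)$.

Work on $\mathcal G$. A path from an output of the gadget to an input must go around the torus. If it is open, it therefore meets $\mathcal C$. The component $\mathcal C$ is either entirely active or entirely inactive.

*Case 1: $\mathcal C$ is inactive.* Then no cycle is active and no signal returns to the gadget. All its inputs are $1$, and the labeling is unique. It can exist only if none of the $\ell$ vertical outputs is followed by an open path of $T_1$ edges. In the plane, each output is followed by an infinite open path with probability at least $\lambda^m\theta$. By ergodicity under horizontal shifts, the probability $\eta_\ell$ that none of them is tends to zero as $\ell\to\infty$. This case contributes at most $\eta_\ell$.

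*Case 2: $\mathcal C$ is active.* The tail of an input bond is then active exactly when it is reachable from $\mathcal C$. This determines the inputs, hence the outputs, hence the whole labeling. The labeling violates the gadget constraint if both of the following hold:

- an open path of length $T_1$ ends at the vertex $(0,0)$;
- the edge from $(0,0)$ to $v_1$ is open, and the label drawn for the marked bond is not a power of $\mathsf X$.

The first event has probability at least $\theta$, by reversing directions. The second is independent of it and has probability at least $p_-/2$. This case contributes at most $1-\theta_0$.

Choose $\ell$ with $\eta_\ell\le\theta_0/2$. ∎

*End of the proof of Theorem 2(ii).* Since $\|H\|_1\le\|H\|_2$, Lemmas 4 and 5 give $\liminf_L\varepsilon>0$. By Cauchy–Schwarz and Lemma 1,

$$\varepsilon^2\le\mathbb E\||M|-1\|_2^2\;\mathbb E\||M|+1\|_2^2\le8\,(1-\mathbb E\|M\|_1).$$

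By Eq. (S2), $\mathbb E\|M\|_1^2\le\mathbb E[\|M\|_1\|M\|_2]=\mathbb E\|M\|_1+o(1)$. Lemma 2 now yields $\mathbb ER_*\ge\varepsilon^2/8-o(1)$. ∎

## SIII. Moments of the 2D tensor-network operator

Here $m=0$. Let $w_1,\dots,w_r$ be nonempty words containing in total $k$ letters $M$ and $k$ letters $M^\dagger$. We prove that, for $D\ge C_0k^2$,

$$\mathbb E\prod_{i=1}^r\tau(w_i)=\prod_{i=1}^r\kappa(w_i)+O_k(e^{-cL}),\tag{S5}$$

uniformly in $D$ and $d$.

### A. The spin model

Identify the pairings of the letters $M$ with the letters $M^\dagger$ with the elements of $S_k$. Let $|\sigma|$ be the least number of transpositions with product $\sigma$. We will use

$$\sum_{\sigma\in S_k}a^{|\sigma|}=\prod_{j<k}(1+ja)\le e^{k^2a/2}\qquad(a\geq0).\tag{S6}$$

Let $\mathcal P$ be the set of pairings that stay within each word and are non-crossing there. Thus $|\mathcal P|=\prod_i\kappa(w_i)$.

Put $q=D^2d$. The Weingarten formula [15] replaces the Haar average at $v$ by a sum over an input pairing $\sigma_v$ and an output pairing $\rho_v$, with coefficient $\mathrm{Wg}(\sigma_v^{-1}\rho_v)$. Here $\mathrm{Wg}$ is the convolution inverse of $\sigma\mapsto q^{k-|\sigma|}$. A bond $u\to v$ contributes $D^{k-|\rho_u^{-1}\sigma_v|}$. The physical legs contribute $d^{f(\sigma_v,\rho_v)-r}$, where $f$ counts their index loops.

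The number $f(\sigma,\sigma)$ counts the faces of a ribbon graph with $r$ vertices and $k$ edges. By Euler's formula it equals $k+r$ for $\sigma\in\mathcal P$ and is at most $k+r-2$ otherwise. A transposition changes the number of loops by at most one, so $f(\sigma,\rho)\le f(\sigma,\sigma)+|\sigma^{-1}\rho|$.

To bound $\mathrm{Wg}$, use the norm $\sum_\sigma|\phi(\sigma)|(Dd)^{|\sigma|}$, which is submultiplicative under convolution. By Eq. (S6), the function $q^{-|\sigma|}$ is within $k^2/D$ of the convolution unit. Its inverse $q^k\mathrm{Wg}$ is therefore within $2k^2/D\le1/2$ of the unit. Writing $q^k\mathrm{Wg}(\mathrm{id})=e^{-h}$, we obtain

$$|h|\le4k^2/D,\qquad |\mathrm{Wg}(\sigma)|\le \mathrm{Wg}(\mathrm{id})\,(Dd)^{-|\sigma|}.$$

Collecting the factors gives

$$\mathbb E\prod_i\tau(w_i)=e^{-hL^2}\sum_{\sigma,\rho}\mathrm{wt}(\sigma,\rho),\tag{S7}$$

$$\mathrm{wt}(\sigma,\rho)=\prod_vd^{f(\sigma_v,\rho_v)-k-r}\,\frac{\mathrm{Wg}(\sigma_v^{-1}\rho_v)}{\mathrm{Wg}(\mathrm{id})}\prod_{u\to v}D^{-|\rho_u^{-1}\sigma_v|}.$$

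Call the spin pairs $(\sigma_v,\rho_v)$, and $(\rho_u,\sigma_v)$ for $u\to v$, *links*. Let $J$ be the total distance between linked spins, and $J'$ the number of sites with $\sigma_v\notin\mathcal P$. Then

$$|\mathrm{wt}|\le D^{-J}4^{-J'}.\tag{S8}$$

All local factors equal one in a region where the spins have a constant value in $\mathcal P$.

### B. The rectangle identity

**Lemma 6.** *Let $R$ be a rectangle of sites with sides at most $L/2$, and fix all spins outside $R$ to $\pi\in\mathcal P$. The sum of $\mathrm{wt}$ over the spins in $R$ is exactly $e^{h|R|}$.*

*Proof.* Let $R$ have sides $a$ and $a'$. It contains no directed cycle, so its gates compose to a unitary $V$. Its incoming boundary bonds have total dimension $B=D^{a+a'}$, and so do its outgoing ones. The blocks $V_{ij}$ with respect to these bonds are physical operators, and

$$\sum_{i,j}V_{ij}(V_{ij})^\dagger=\sum_{i,j}(V_{ij})^\dagger V_{ij}=B\cdot1 .$$

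In $\prod_i\tau(w_i)$, replace each letter $M$ by a block $V_{ij}$ and its $\pi$-partner by $(V_{ij})^\dagger$. Sum over the indices of each pair. A non-crossing pairing always has an adjacent pair, and summing over that pair removes it with a factor $B$. The total is therefore $B^k$, for any choice of gates.

Now average the same expression with the Weingarten formula. There are $2|R|+a+a'$ bonds that meet $R$, and the boundary bonds end on the pairing $\pi$. The result is $B^ke^{-h|R|}\sum\mathrm{wt}$. ∎

### C. The contours

We use the contour representation of Pirogov–Sinai theory [16]. Let $b$ be an absolute constant, chosen below. Divide each axis into $n=\lfloor L/b\rfloor$ intervals of length between $b$ and $2b$. This cuts the torus into $n^2$ *blocks*. We may assume that $n$ is large, since Eqs. (S7) and (S8) cover bounded $L$.

Blocks are adjacent if they share a side or a corner. For a set $\Lambda$ of blocks, we write:

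- $|\Lambda|$ for its number of blocks, and $\mathrm{vol}\,\Lambda$ for its number of sites;
- $\Lambda^-$ for the blocks whose $3\times3$ neighborhood lies in $\Lambda$;
- $\partial\Lambda$ for the blocks outside $\Lambda$ that are adjacent to it.

For $\pi\in\mathcal P$, a block is *$\pi$-correct* if all spins in its $3\times3$ neighborhood equal $\pi$. It is *incorrect* if it is $\pi$-correct for no $\pi$.

**Lemma 7.** *Given $\epsilon>0$, one can choose $b$, and then $C_0$, so that the following holds for $D\ge C_0k^2$. The configurations with a given set $Y$ of incorrect blocks, and a given value of one specified spin, have total $|\mathrm{wt}|$ at most $\epsilon^{|Y|}$.*

*Proof.* The neighborhood of a block in $Y$ either contains a link with unequal spins, or is constant with a value outside $\mathcal P$. A link lies in at most nine neighborhoods. A block of the second kind adds at least $b^2$ to $J'$. So Eq. (S8) gives

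$$|\mathrm{wt}|\le\max\{(b^2k^2/D)^{1/9},\,4^{-b^2}\}^{|Y|}\,(b^2k^2)^{-J}.$$

A configuration is determined by the specified spin and the relative permutations along all links. Only the at most $12b^2|Y|$ links that start in $Y$ can be nontrivial. By Eq. (S6), the sum of $(b^2k^2)^{-J}$ is at most $e^{6|Y|}$. Take $b$ large, and then $C_0$ large. ∎

We fix a sufficiently small absolute $\epsilon$, and enlarge $C_0$ so that $|h|b^2\le1$.

A *contour* $\Gamma$ is a connected component of the incorrect blocks, together with its spins. A set of blocks is *small* if it fits in a square of side $n/4$, and *large* otherwise. A large connected set has more than $n/4$ blocks.

The complement of a small contour consists of an exterior component and some *holes*. In each component $A$, the blocks adjacent to the contour form a connected set, by the boundary connectivity lemma [17]. These blocks are correct, so they share a label $\pi_A$. Filling each $A$ with $\pi_A$ gives a configuration whose only contour is $\Gamma$. Call its weight $\mathrm{wt}(\Gamma)$. Correct blocks contribute factors of one, so weights factorize over contours.

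For a small contour with exterior label $\pi$, define recursively

$$z(\Gamma)=\mathrm{wt}(\Gamma)\prod_{\text{holes }A}\frac{Z_{\pi_A}(A^-)}{Z_\pi(A^-)},\qquad Z_\pi(\Lambda)=\sum_{\{\Gamma_i\}}\prod_iz(\Gamma_i).\tag{S9}$$

The sum runs over families of disjoint, non-adjacent small contours in $\Lambda$, each with exterior label $\pi$. Lemma 8 will show inductively that the denominators are positive.

Suppose that no small contour in $\Lambda$ can enclose a block outside $\Lambda$. Then $Z_\pi(\Lambda)$ is the total weight of the configurations that have exterior label $\pi$ and only small contours, all in $\Lambda$. Indeed, fix the outermost contours in both sums. By induction, each of their holes contributes $Z_{\pi_A}(A^-)$ to both.

For a small rectangle $R$ of blocks, these are exactly the configurations equal to $\pi$ outside $R^-$. Lemma 6 therefore gives

$$Z_\pi(R)=e^{h\,\mathrm{vol}\,R^-}.\tag{S10}$$

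### D. Applying the rectangle identity to the contours

We use the Kotecký–Preiss theorem [18] in the following form. There is an absolute $\epsilon_0>0$ with this property. Suppose that, within some region, the real weights $z$ satisfy

$$\sum_{\Gamma\text{ with support }Y\text{ and exterior label }\pi}|z(\Gamma)|\le\epsilon_0^{|Y|}\quad\text{for every }Y.\tag{S11}$$

Then, for every $\Lambda$ in that region,

$$Z_\pi(\Lambda)=\exp\sum_{X\subseteq\Lambda}\psi_\pi(X),\qquad\sum_{X\ni x}|\psi_\pi(X)|\,e^{|X|}\le1\quad\text{for each block }x.\tag{S12}$$

Here $X$ runs over connected sets in the region, and $\psi_\pi(X)$ is real and depends only on the weights of the contours in $X$.

**Lemma 8.** *Condition (S11) holds on the whole torus for every $\pi\in\mathcal P$. Moreover, for every set $\Lambda$ of blocks,*

$$\big|\log Z_\pi(\Lambda)-h\,\mathrm{vol}\,\Lambda^-\big|\le9|\partial\Lambda|+|\Lambda|e^{-n/4}.\tag{S13}$$

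*The last term can be omitted if $\Lambda$ is small.*

*Proof.* We first derive Eq. (S13) for $\Lambda$ in any square, or in the whole torus, on which Eq. (S11) holds. As in the finite-lattice method [19], group the small sets $X$ by their bounding rectangles. Let $\psi_\pi[R]$ be the sum of $\psi_\pi(X)$ over the sets with bounding rectangle $R$. Eq. (S10) says that

$$\sum_{R'\subseteq R}\psi_\pi[R']=h\,\mathrm{vol}\,R^-$$

for every small rectangle $R$ in the region. This triangular system has a unique solution. If $R$ is $3\times3$, then $\psi_\pi[R]$ is $h$ times the volume of its central block. Otherwise $\psi_\pi[R]=0$.

Hence the small sets whose bounding rectangle lies in $\Lambda$ contribute exactly $h\,\mathrm{vol}\,\Lambda^-$, whatever $\pi$ is.

The bounding rectangle of any other small $X\subseteq\Lambda$ contains a block $y\in\partial\Lambda$. Every $x\in X$ then has $\mathrm{dist}(x,y)<|X|$ in the maximum metric. By Eq. (S12), each $y$ accounts for at most

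$$\sum_xe^{-\mathrm{dist}(x,y)}\le1+\sum_{j\ge1}8je^{-j}<9 .$$

Large sets contribute at most $|\Lambda|e^{-n/4}$. This proves Eq. (S13).

We now prove Eq. (S11) by induction on the side of the smallest square containing $Y$. The holes of a contour lie in a strictly smaller square. So the partition functions in Eq. (S9) are positive and obey Eq. (S13). The volume terms cancel in each ratio. The sets $\partial(A^-)$ are disjoint and consist of blocks adjacent to $\Gamma$, so their total size is at most $8|\Gamma|$. Therefore

$$|z(\Gamma)|\le e^{144|\Gamma|}\,|\mathrm{wt}(\Gamma)| .$$

This also holds for contours without holes, which starts the induction. Lemma 7 gives Eq. (S11) once $e^{144}\epsilon\le\epsilon_0$. ∎

*Proof of Eq. (S5).* Given a configuration, fill each outermost small contour and its holes with its exterior label. A small contour cannot enclose a large one. So this leaves a configuration $\eta$ with the same large contours and no small ones.

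Let $\Lambda_\pi$ be the set of $\pi$-correct blocks of $\eta$. If $\eta$ has a contour, every component of the complement of $\Lambda_\pi^-$ contains a large contour, and hence cannot be enclosed by a small contour in $\Lambda_\pi^-$. Summing over the erased contours therefore gives

$$\sum_{\sigma,\rho}\mathrm{wt}=\sum_\eta\mathrm{wt}(\eta)\prod_{\pi\in\mathcal P}Z_\pi(\Lambda_\pi^-).$$

The configurations $\eta$ without contours are the $|\mathcal P|$ constant ones. By Eq. (S13), each contributes $e^{hL^2}(1+O(n^2e^{-n/4}))$.

Now let $\eta$ have incorrect set $Y\neq\emptyset$. The sets $\partial(\Lambda_\pi^-)$ have total size at most $8|Y|$. The sets $(\Lambda_\pi^-)^-$ cover all blocks at distance more than two from $Y$, so they miss at most $100b^2|Y|$ sites. By Eq. (S13), the product over $\pi$ is at most $2e^{hL^2+172|Y|}$.

At most $(8e)^j$ connected sets of $j$ blocks contain a given block, and all components of $Y$ are large. By Lemma 7, these configurations contribute to Eq. (S7) at most

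$$2\,k!\left[\exp\Big(n^2\sum_{j>n/4}(8e^{173}\epsilon)^j\Big)-1\right]=O_k(e^{-cn})$$

in absolute value. Since $b$ is an absolute constant, Eq. (S5) follows. ∎

### E. Spectrum and average risk

*Proof of Theorem 3.* Apply Eq. (S5) to the pair $w,w^\dagger$ and to $w$ alone. If $w$ has unequal numbers of the two letters, then $\kappa(w)=0$, and $\mathbb E\tau(w)=0$ by phase invariance. This proves Eq. (3). The bound is uniform in $D$, so the quarter-circle statement follows by the method of moments.

For Eq. (4), let $\mu$ be the law of $x=y^2$, where $y$ is semicircular on $[-2,2]$. Its moments are the Catalan numbers. The $a$-point Gauss rule for $y$ has nodes $2\cos\vartheta_j$ and weights $2\sin^2\vartheta_j/(a+1)$, where $\vartheta_j=j\pi/(a+1)$. It is exact for polynomials in $x$ of degree less than $a$.

Let $p_a$ be the polynomial of degree less than $a$ that matches $\sqrt x$ and its derivative at the positive nodes $x=4\cos^2\vartheta_j$, and also vanishes at zero when $a$ is odd. The $a$-th derivative of $\sqrt x$ has sign $(-1)^{a-1}$. By the Hermite remainder formula, $p_a\ge\sqrt x$ on $[0,\infty)$ for even $a$, and $p_a\le\sqrt x$ for odd $a$. In both cases,

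$$\int p_a\,d\mu=\frac4{a+1}\sum_{j=1}^a\sin^2\vartheta_j\,|\cos\vartheta_j|=\frac8{3\pi}+O(a^{-2}),$$

because the sum is a trapezoidal rule for a continuous, piecewise smooth function.

For large $D$, take two consecutive values of $a$ of order $\sqrt D$ with $4C_0a^2\le D$. By Eq. (3), $\tau(p_a(M^\dagger M))\to\int p_a\,d\mu$ in mean square. These two traces bound $\|M\|_1$ from above and below. Hence $\|M\|_1=8/(3\pi)+O(1/D)$, up to an error that vanishes in mean square as $L\to\infty$. Lemma 2 gives Eq. (4). Bounded values of $D$ are covered by enlarging $C$. ∎
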